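# Learning Multichain Restless Multi-Action Bandits in a Single Continuous-Time Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in average-reward restless multi-action bandits whose arms are multichain Markov decision processes (MDPs), so that an action can be irreversible. There are $N$ fully observed arms from a fixed number of classes. They move asynchronously in continuous time under a hard budget proportional to $N$. The learner has one run, with no resets and no simulator, and competes with the exact optimal policy. We show that its long-run loss per arm can be made to vanish, and we determine the minimax exponent. Suppose that every reachable state-action pair can be sampled within $d$ transitions, and that the nonzero transition probabilities and initial proportions are bounded below. One algorithm, which knows neither bound, loses $\tilde{\mathcal O}(N^{-\gamma_d})$ per arm, where

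$$\gamma_d=\min\left\{\frac1d,\ \frac{2}{d+5}\right\}.$$

There is no logarithmic factor when $d\ge 6$, and for every $d$ we prove that the exponent cannot be improved. If the arms instead move simultaneously, the loss can stay bounded away from zero however many arms there are.

## 1 Introduction

A restless bandit [19] consists of $N$ Markov decision processes, called arms, that compete for an activation budget. Xiong, Wang and Li [21] studied the continuous-time version with several actions per arm (R2MAB). They asked how to approach the offline optimum when the arm dynamics are unknown. Their analysis assumes unichain arms, uses a global attractor to compare an index policy with the optimum, and bounds regret through an ergodicity coefficient of the joint chain.

Under such assumptions every mistake can be undone. In applications, a patient may leave a program or a machine may fail for good. A single unknown MDP with such traps cannot be learned, because the first action may already determine the long-run reward. We ask whether a large population of arms can be learned, and at what price. Three aspects of this question are not covered by earlier work.

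▷ First, online guarantees for average reward rely on recurrence conditions, such as a finite diameter or mixing [11, 13, 1, 21]. Multichain MDPs can be learned from a generative model [23], but a simulator removes the risk that is at issue here. The generative-model guarantees of [20] for weakly coupled MDPs also assume mixing.

▷ Second, asymptotically optimal planning is usually proved by attaining a stationary linear programming bound. This has been done under a global attractor [18, 17], under unichain conditions [9, 10], and under reachability conditions that admit some multichain models [22, 7]. For general multichain arms the bound need not be attainable.

▷ Third, restless arms cannot wait. Identical arms can pool their data [8, 6], but the rest of the population keeps taking irreversible steps while a few arms explore. The explorers also use budget that other arms may need at that moment.

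Our main contributions are as follows. Throughout, the numbers of states and actions, the budget ratio, and a lower bound $p$ on nonzero transition probabilities and initial proportions are fixed as $N$ grows.

• We give an online algorithm, LA-R2MAB, whose average reward per arm is within $\tilde{\mathcal O}(N^{-\gamma_d})$ of the exact $N$-arm optimum (Theorem 2). It needs no unichain, communication, indexability or global attractor assumption. Every finite model has $d$ at most its number of states, so the same algorithm is asymptotically optimal on all of them.

• We prove matching lower bounds for every $d$, at budget ratio $1/4$ and $p=1/20$ (Theorem 3). The minimax exponents for $d=1,2,3,\dots$ are thus $\frac13,\frac27,\frac14,\frac29,\frac15,\frac16,\frac17,\dots$. For $d>5$ the bottleneck is the delay before any arm reaches the informative state. For $d<5$ it is the budget spent on early measurements.

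• We show that asynchronous motion and the dependence on $p$ are both needed (Proposition 1). In particular, Theorem 2 fails in the usual discrete-time model.

Our results are statistical. The algorithm solves only single-arm optimization problems, but we make no claim about its running time.

## 2 Model Description and Problem Formulation

There are $N\ge2$ arms with state space $\mathcal S$ of size $S$ and action space $\mathcal A=\{0,\dots,A-1\}$. Action $a$ costs $a$, and action $0$ is passive. Each arm has an independent Poisson clock of rate one, whose rings we call *ticks*. When an arm in state $s$ under action $a$ ticks, it moves to $s'\sim P(\cdot|s,a)$, possibly with $s'=s$, and pays a reward with mean $r(s,a)$. All ticks, states and rewards are observed. We take rewards in $\{0,1\}$, since an observed reward in $[0,1]$ can be replaced by a coin flip with that mean.

The arms share the model $M=(P,r)$. Several classes of arms are covered by giving each class its own copy of the state space. Let $x^0$ be the empirical distribution of the initial states.

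A policy $\pi$ chooses actions $a_n(t)$ from the history before time $t$ and its own randomness. It may change actions at any time, subject to

$$\sum_{n=1}^N a_n(t)\le B=\alpha N\qquad\text{for all }t,$$

where $\alpha>0$. Its average reward per arm is

$$\mu(\pi)=\liminf_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\sum_{n=1}^N r(s_n(t),a_n(t))\,dt .$$

We write $\Gamma$ for the same lower limit without the expectation. Fatou's lemma gives $\mu(\pi)\ge\mathbb E\Gamma$.

**Definition 1.** Let $\mu^{opt}=\sup_\pi\mu(\pi)$, over policies that know $M$ and start from the same states. The *gap* of an algorithm $\pi$ is $\mathrm{Gap}(\pi)=\mu^{opt}-\mu(\pi)$.

Equivalently, the gap is $\limsup_T\mathrm{Reg}(\pi,T)/(NT)$ for the regret against the offline optimum. It measures the permanent damage done by not knowing the model.

**Definition 2.** The class $\mathcal C(d,p)$ consists of the instances $(M,x^0)$ such that

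1. every nonzero entry of $P$ and of $x^0$ is at least $p$;
2. every state reachable from the support of $x^0$ is reachable in at most $d-1$ transitions.

We call $d$ the *depth*.

**Remark 1.** Every instance lies in $\mathcal C(d,p)$ for some $d\le S$ and $p>0$. It stays in that class when its arms and budget are replicated, which is the asymptotic regime of [19, 21].

Below, $C$ and $c$ are positive constants that depend only on $(S,A,\alpha,p)$ and may change between occurrences. The norm $\|\cdot\|$ is the $\ell_1$ norm. All bounds remain valid if $S$ is only an upper bound on the number of states.

## 3 A Fluid Value and Its Regularity

This section builds a function $V_M(x)$ that measures the long-run reward still available to a population with distribution $x$. The learner will try to keep it from decreasing. The proofs are in Appendix A.

### 3.1 The Fluid Value

An *end component* [5] is a set of state-action pairs whose states include all successors of its pairs and are strongly connected through those pairs. Maximal end components have disjoint state sets. Let $\mathcal S^\circ$ be their union. An action is *internal* at $s$ if the pair lies in an end component.

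**Definition 3.** For an integer $b\ge0$, let $U_b$ be the largest subset of $\mathcal S^\circ$ in which every state has an internal action $a\le b$ with all successors in the subset. The *reserve* of $s\in\mathcal S^\circ$ is $\beta(s)=\min\{b:s\in U_b\}$. Outside $\mathcal S^\circ$, put $\beta(s)=A-1$.

The reserve depends only on the support of $P$. Each $s\in\mathcal S^\circ$ has an internal *holding action* that costs at most $\beta(s)$ and cannot increase the reserve.

For a distribution $y$ on $\mathcal S\times\mathcal A$, let $[y]$ be its state marginal. Let $a(y)$, $r(y)$ and $\beta(y)$ be its mean cost, reward and reserve, and put

$$F_P(y)=\sum_{s,a}y(s,a)P(\cdot|s,a)-[y].$$

A *path* from $x$ is a measurable family $(y_t)_{t\ge0}$ with $[y_t]=x+\int_0^tF_P(y_u)\,du$. Under any policy, the expected empirical state-action distribution is a path.

**Definition 4.** A path is *admissible* if $a(y_t)\le\alpha$ for all $t$, it has a limit $y_\infty$, and $\beta(y_\infty)\le\alpha$. The *fluid value* $V_M(x)$ is the supremum of $r(y_\infty)$ over admissible paths from $x$.

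**Lemma 1.** *The function $V_M$ is concave, takes values in $[0,1]$, and satisfies $\mu^{opt}\le V_M(x^0)$.*

### 3.2 Sensitivity to the Model

An *$H$-plan* is a single-arm policy of the following form. The arm draws a time $\tau\in\{0,\dots,H-1\}$ and a deterministic stationary policy $\sigma$ from a joint law, independently of its trajectory. It follows a given time-dependent randomized Markov policy until $\tau$, and follows $\sigma$ afterwards. We write $y_t^{M,x}$ for its state-action law at time $t\in[0,\infty]$ in model $M$ from initial law $x$.

Suppose the nonzero entries of $P$ are at least $p$, and let $0<\Delta\le p/2$. A model $M'=(P',r')$ is *$\Delta$-close* to $M$ if $P'$ has the same support as $P$ and all entries of $P'-P$ and $r'-r$ are at most $\Delta$ in absolute value. Statements below about one model hold for both $M$ and $M'$.

**Lemma 2.** *For every $x$ and integer $H\ge1$, there is an $H$-plan with*

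$$\sup_{t\le\infty}a(y_t^{M,x})\le\alpha+C/H,\qquad \beta(y_\infty^{M,x})\le\alpha,\qquad r(y_\infty^{M,x})\ge V_M(x)-1/H .$$

The construction of this plan does not use $p$.

**Lemma 3.** *Let $M'$ be $\Delta$-close to $M$, and put $\omega(\Delta)=\Delta\log^S(1/\Delta)$.*

*(a) Every $H$-plan satisfies $\|y_t^{M,x}-y_t^{M',x}\|\le C\Delta\log^S(H+1/\Delta)$ for all $x$ and $t\le\infty$.*

*(b) We have $|V_M(x)-V_M(x')|\le C\|x-x'\|$ and $|V_M(x)-V_{M'}(x)|\le C\omega(\Delta)$.*

**Remark 2.** The usual simulation bound in (a) would be of order $H\Delta$, which is too large for our rates. The improvement holds because an arm under a Markov policy is a branching program of width $S$. Such programs amplify a small bias by only a polylogarithmic factor. This is the coin theorem of Brody and Verbin [3] and Steinberger [15]; see also [16].

The next lemma drives the online algorithm. Let $Y(x)=\{y:[y]=x,\ a(y)\le\alpha\}$.

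**Lemma 4.** *Let $M'$ be $\Delta$-close to $M$, let $0<w\le1$, and let $y$ maximize $V_{M'}(x+wF_{P'}(y))$ over $Y(x)$. Then for $0\le t\le w$,*

$$V_M(x+tF_P(y))\ge V_M(x)-Ct\left(w+\frac{\omega(\Delta)}{w}\right).$$

Thus a controller that looks ahead by $w\approx\sqrt\Delta$ loses value at rate about $\sqrt\Delta$, however briefly it acts before replanning. Aiming further than one steps is a familiar device in nonsmooth feedback control [4].

## 4 Reinforcement Learning Solutions

### 4.1 Commit: Acting Forever on an Estimated Model

Following a plan independently on all arms is not enough. Over an infinite horizon, rare budget overflows occur infinitely often, and each can push arms into traps. Algorithm 1 therefore follows a plan for a finite time and then keeps enough budget in reserve to avoid further damage.

In the algorithm, end components, reserves and recurrent classes are computed from the estimate $\hat P$. To *steer* an arm to a set of states within its maximal end component means to use, in each state outside the set, a fixed internal action that has a successor closer to the set. Distance is measured along internal actions.

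**Algorithm 1** Commit$(\hat M,J)$

1. Put $\delta=\min\{1,J^{-1/2}\log^{S+2}N\}$. Take the $N$-plan of Lemma 2 for $\hat M$ and the current empirical distribution.
2. Drop each arm independently with probability $\delta$. Dropped arms stay passive forever. Each kept arm $n$ draws its own $(\tau_n,\sigma_n)$.
3. For $2N$ time units, let the kept arms follow the plan. At any instant when their requested cost exceeds $B$, make all arms passive.
4. Check that every kept arm is in a recurrent class $R_n$ of $\sigma_n$, and that their total reserve is at most $B-A$. If not, make all arms passive forever. Otherwise let $b_n$ be the least reserve in the maximal end component of arm $n$.
5. Repeat the following two periods forever.
   - **Park.** Steer the kept arms, one at a time, to states with reserve $b_n$. Meanwhile all other kept arms use their holding actions.
   - **Work** for $N^3$ time units. Each kept arm holds until an independent uniform release time in $[0,N]$. It then steers to $R_n$ and follows $\sigma_n$ there. As soon as the total reserve or requested cost of the kept arms exceeds $B-2A$, raise an *alarm*: all kept arms hold until the period ends.

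If a transition that is impossible under $\hat P$ is ever observed, all arms become passive forever.

Put $\Delta_J=J^{-1/2}\log J$, which decreases for $J\ge8$. Let $J_0\ge8$ be the least integer with $\Delta_{J_0}\le p/2$.

**Theorem 1.** *Algorithm 1 always respects the budget. Suppose the nonzero entries of $P$ are at least $p$, that $J_0\le J\le N$, and that $\hat M$ is $\Delta_J$-close to $M$. From any states with empirical distribution $x$, the algorithm achieves*

$$\mathbb E\Gamma\ge V_M(x)-CJ^{-1/2}\log^{S+2}N .$$

Taking $\hat M=M$ and $J=N$, and using Lemma 1, gives

$$V_M(x^0)-CN^{-1/2}\log^{S+2}N\le\mu^{opt}\le V_M(x^0).\tag{1}$$

**Remark 3.** Suppose a generative model supplies $N$ samples of every pair before the run. Then Theorem 1 and Hoeffding's inequality give a gap of $\tilde{\mathcal O}(N^{-1/2})$. Theorem 3 shows that online learning is polynomially worse at every depth.

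### 4.2 LA-R2MAB: Online Learning by Looking Ahead

The online algorithm runs in phases of doubling length. One number $w_k$, computed from the sample counts, sets both the share of explorers and the look-ahead. Let $\kappa=\min\{1,\alpha/A\}$.

**Algorithm 2** LA-R2MAB

For $k=0,1,2,\dots$, put $\ell_k=2^k/N$ and do the following.

1. Let $X_k$ be the current empirical distribution, and let $\mathcal D_k$ be the set of states visited so far. Let $\hat M_k$ be the empirical model on $\mathcal D_k$. An unsampled pair is treated as a self-loop with reward zero.
2. Let $J_k$ be the least sample count over $\mathcal D_k\times\mathcal A$, clipped to $[1,N]$. Put $w_k=J_k^{-1/4}$.
3. If $\ell_k\ge w_k$, run Commit$(\hat M_k,J_k)$ forever.
4. Otherwise choose $y_k\in Y(X_k)$ to maximize $V_{\hat M_k}\big(X_k+w_kF_{\hat P_k}(y)\big)$. Assign the arms now in each state $s$ as follows, for the next $\ell_k$ time units.
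   - For each $a$, exactly $\lfloor(1-w_k)Ny_k(s,a)\rfloor$ arms use action $a$ throughout the phase.
   - Another $\lfloor\kappa w_kNX_k(s)\rfloor$ arms explore. Each draws a uniform action at the start and after each of its ticks.
   - The remaining arms are passive.

The cost during a phase is at most $(1-w_k)\alpha N+\kappa w_kAN\le B$. The algorithm uses only $N,S,A$ and $B$.

**Theorem 2.** *Let $1\le d\le S$. On every instance in $\mathcal C(d,p)$, LA-R2MAB satisfies*

$$\mathrm{Gap}\le\begin{cases}C\,N^{-2/(d+5)}\log^{S+2}N,&d\le5,\\ C\,N^{-1/d},&d\ge6,\end{cases}$$

*where $C$ depends only on $(S,A,\alpha,p)$.*

The proof is in Appendix C. Informally, a share $w$ of explorers produces $J\approx wNt^d$ samples of the deepest pair by time $t$. With $w=J^{-1/4}$, Lemma 4 then makes the population lose value at rate about $\min\{1,(Nt^d)^{-1/5}\}$. The algorithm commits near $t=N^{-1/(d+5)}$, when the model error is about $t^2$. The integral of the loss rate is dominated by $t\approx N^{-1/d}$ if $d>5$, and by the commitment time if $d<5$.

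**Remark 4.** The regret in [21, 1] is measured against an index policy, and the bounds require the joint chain to forget its initial state. Theorem 2 compares with the exact optimum and allows that optimum to depend on the initial state. Fu, Moran and Niño-Mora [6] also combine learning and control with many arms per class. They work in discrete time, where Proposition 1 rules out a guarantee for all multichain models.

## 5 Lower Bounds

**Theorem 3.** *Let $d\ge1$, $S\ge2d+4$, $A\ge2$, $\alpha=1/4$ and $p=1/20$. Let $N$ be a multiple of $20$. The following hold for every algorithm, even one that knows $d$, $p$ and the rewards.*

*(a) If $d\ge2$, its gap is at least $N^{-1/d}/40$ on one of two fixed instances in $\mathcal C(d,p)$ with deterministic transitions.*

*(b) If $N$ is sufficiently large in terms of $S$ and $A$, its gap is at least $10^{-6}N^{-2/(d+5)}$ on one of two instances in $\mathcal C(d,p)$. These instances depend on $N$ and have the same transition graph.*

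Theorems 2 and 3 show that the minimax gap on these classes is $\tilde\Theta(N^{-\gamma_d})$, and is $\Theta(N^{-1/d})$ for $d\ge6$.

**Remark 5.** By part (a), a gap of $\varepsilon$ can require $(40\varepsilon)^{-d}$ arms with only $2d+4$ states. Hence no guarantee can use a number of arms polynomial in $S$ and $1/\varepsilon$. For $d=1$, the exponent $1/3$ is the one familiar from costly observations in partial monitoring [2]. Here the cost of observing comes from the shared budget.

**Proposition 1.** *Let $\alpha=1/4$, and let $N$ be any multiple of $20$.*

*(a) If all arms tick simultaneously at times $1,2,\dots$, every algorithm has gap at least $1/10$ on some three-state instance in $\mathcal C(1,1/20)$.*

*(b) In continuous time, every algorithm has worst-case gap at least $1/10$ over the five-state instances in $\bigcup_{p>0}\mathcal C(2,p)$.*

## 6 Conclusion

A large population of asynchronous arms can learn an irreversible environment in a single run while respecting a hard budget. For fixed model size and $p$, the worst-case permanent loss per arm has exponent $\min\{1/d,2/(d+5)\}$. It remains open whether the logarithmic factors are needed for $d\le5$, and how efficiently the fluid problems can be solved.

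## References

[1] N. Akbarzadeh and A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.

[2] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

[3] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proc. of FOCS*, 2010.

[4] F. Clarke, Y. Ledyaev, E. Sontag, and A. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Transactions on Automatic Control*, 1997.

[5] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[6] J. Fu, B. Moran, and J. Niño-Mora. Multi-action restless bandits with weakly coupled constraints: Simultaneous learning and control. arXiv:2412.03326, 2024.

[7] D. Goldsztajn and K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751, 2024.

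[8] Z. Guo and E. Brunskill. Concurrent PAC RL. In *Proc. of AAAI*, 2015.

[9] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In *Proc. of NeurIPS*, 2023.

[10] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.

[11] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 2010.

[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] R. Ortner, D. Ryabko, P. Auer, and R. Munos. Regret bounds for restless Markov bandits. In *Proc. of ALT*, 2012.

[14] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proc. of CCC*, 2013.

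[16] T. Steinke, S. Vadhan, and A. Wan. Pseudorandomness and Fourier-growth bounds for width-3 branching programs. *Theory of Computing*, 2017.

[17] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability*, 2016.

[18] R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 1990.

[19] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

[20] T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[21] G. Xiong, S. Wang, and J. Li. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. In *Proc. of NeurIPS*, 2022.

[22] C. Yan. An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913, 2024.

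[23] M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. In *Proc. of NeurIPS*, 2024.

## A Proofs in Section 3

We use two standard facts.

**Optimality inequalities** [14, Sections 9.1 and 9.3]. For a finite MDP with kernels $Q_a$ and rewards $f_a$, there are vectors $g,h$ such that

$$Q_ag\le g,\qquad f_a+Q_ah\le g+h\qquad\text{for all }a,\tag{2}$$

and some deterministic stationary policy has gain $g$. Its gain is unchanged when transitions occur at the ticks of a Poisson clock.

**Convergence under a stationary policy.** Suppose the nonzero entries of $P$ are at least $p/2$. Under a deterministic stationary policy, any state reachable from the current one is occupied one time unit later with probability at least $e^{-1}(p/2)^S/S!$. This bounds the time needed to enter a recurrent class and gives Doeblin's condition inside each class. Hence, from any initial law,

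$$\mathbb P(\text{the arm is transient at time }t)+\|y_t-y_\infty\|\le Ce^{-ct}.\tag{3}$$

### A.1 Proof of Lemma 1

The passive path converges. Its recurrent classes are end components of zero cost, so its limit has zero reserve and the path is admissible. Mixtures of admissible paths are admissible, which gives concavity.

Apply (2) to the joint MDP, in which a uniformly chosen arm moves at each tick of a rate-$N$ clock. By Dynkin's formula, the expected reward of any policy up to time $T$ is at most $Tg(\mathbf s(0))+\mathcal O(1)$. Thus a deterministic stationary joint policy attains $\mu^{opt}$. Its path converges, has $a(y_t)\le\alpha$, and has $r(y_\infty)=\mu^{opt}$. It remains to show that $\sum_n\beta(s_n)\le B$ throughout each recurrent class $\mathcal R$ of the joint chain.

The pairs used by one arm within $\mathcal R$ form an end component, so all actions used there are internal. Put $U_b^0=\mathcal S^\circ$. Let $U_b^{j+1}$ consist of the states in $U_b^j$ that have an internal action $a\le b$ with all successors in $U_b^j$. These sets decrease to $U_b$. If $\beta(s)=b+1$, let $j(s)$ be the largest $j$ with $s\in U_b^j$. If $\beta(s)=0$, put $j(s)=0$.

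Suppose $a<\beta(s)=b+1$ is internal at $s$. Since $s\notin U_b^{j(s)+1}$, some successor $s'\in\mathcal S^\circ$ lies outside $U_b^{j(s)}$. Then either $\beta(s')>\beta(s)$, or $\beta(s')=\beta(s)$ and $j(s')<j(s)$.

Choose a joint state in $\mathcal R$ that maximizes $\sum_n\beta(s_n)$ and, subject to this, minimizes $\sum_nj(s_n)$. If $\sum_n\beta(s_n)>B$, some arm has $a_n<\beta(s_n)$. A tick of that arm alone can lead to a state of $\mathcal R$ that contradicts the choice. ∎

### A.2 Proof of Lemma 2

Take an admissible path with $r(y_\infty)\ge V_M(x)-1/H$, and put $x_t=[y_t]$. By uniqueness for linear differential equations, this path is generated by the Markov policy $y_t(s,a)/x_t(s)$, taken to be passive where $x_t(s)=0$.

Let $z(x,\sigma)$ be the limiting state-action law of $\sigma$ from $x$. We claim that, for every $\tau$, the limit $y_\infty$ lies in the convex hull of the points $z(x_\tau,\sigma)$. Take any reward function $f$, with $g,h$ and an optimal $\sigma$ as in (2). Then $\langle x_t,g\rangle$ is nonincreasing, and for almost every $t\ge\tau$,

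$$\langle y_t,f\rangle\le\langle x_\tau,g\rangle-\frac{d}{dt}\langle x_t,h\rangle .$$

Averaging over time gives $\langle y_\infty,f\rangle\le\langle x_\tau,g\rangle=\langle z(x_\tau,\sigma),f\rangle$. The claim follows by separation.

Draw $\tau$ uniformly from $\{0,\dots,H-1\}$. Given $\tau$, draw $\sigma$ so that $z(x_\tau,\sigma)$ has mean $y_\infty$. The resulting plan has limit $y_\infty$. Given $\tau>t$, its mean cost at time $t$ is at most $\alpha$. Given $\tau\le t$, it is at most $\alpha+Ce^{-c(t-\tau)}$ by (3). Averaging over $\tau$ proves the lemma. ∎

### A.3 Proof of Lemma 3

A *program of width $W$* starts in a fixed state and reads bits $\xi_1,\dots,\xi_k$. For $i<k$ it updates its state by $u_i=f_i(u_{i-1},\xi_i)\in\{1,\dots,W\}$. It outputs $G=f_k(u_{k-1},\xi_k)\in[0,1]$. For independent fair bits, put

$$I(G)=\sum_i\big|\mathbb E[G\mid\xi_i=1]-\mathbb E[G\mid\xi_i=0]\big| .$$

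The following bound and its proof are known [3, 15, 16]. We include the argument for completeness.

**Lemma 5.** *If $k\le L$ and $m=\lceil2\log_2L\rceil+1$, then $I(G)\le(2m)^{W-1}$.*

*Proof.* Let $I_W$ be the supremum over programs of width $W$ and length at most $L$. Clearly $I_1\le1$. Let $v_i(u)$ be the expected output given $u_i=u$, with $v_k$ the identity on outputs. The $i$th term of $I(G)$ is at most

$$D_i=\mathbb E\big|v_i(f_i(u_{i-1},1))-v_i(f_i(u_{i-1},0))\big| .$$

Exchanging $f_i(u,0)$ and $f_i(u,1)$ changes neither the functions $v_j$ nor the laws of the states. Totally order each layer consistently with $v_i$, and make exchanges so that $f_i(u,1)$ is never below $f_i(u,0)$. For the new program, the $i$th term equals $D_i$.

If $i<k$ and both maps $f_i(\cdot,0)$ and $f_i(\cdot,1)$ are bijections, then they coincide, because their sums of ranks agree. Such a bit is irrelevant, and we fix it. Each remaining bit before the last has a value for which its map is not onto.

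Split the remaining bits into $m$ classes by their position modulo $m$. Keep one class free and draw the other bits at random. Between two consecutive free bits, some map fails to be onto with probability at least $1-2^{1-m}$. So the restricted program has width $W-1$, except with probability $L2^{1-m}\le1/L$. The sum of $D_i$ over the class is therefore at most $I_{W-1}+1$. Hence $I_W\le m(I_{W-1}+1)$, and induction finishes the proof. ∎

*Proof of (a).* Interpolate linearly between $P$ and $P'$. Their difference is a sum of at most $S^2A$ elementary moves. Each move transfers mass at most $\Delta$ between two possible successors $s',s''$ of one pair. It suffices to bound the derivative along one such move, at a kernel whose nonzero entries are at least $p/2$.

Realize the affected row as follows. With probability $p$, toss a fair coin to choose between $s'$ and $s''$. Otherwise use the residual distribution. Transferring mass $\epsilon$ changes the bias of the coin by $\epsilon/p$.

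Give each tick its own coin, and condition on everything else: the initial state, $(\tau,\sigma)$, the $k$ tick times in $[0,t]$, and the other random variables used to select actions and transitions. The indicator that the state at time $t$ lies in a given set is then a program of width $S$. Its mean has derivative at most $I(G)$ in absolute value with respect to the common bias.

Apply Lemma 5 and average over $k\sim\mathrm{Poisson}(t)$. Differentiation under this average is valid because the derivative is always at most $k$ in absolute value. Given $(\tau,\sigma)$, both models use the same action rule, so

$$\|y_t^{M,x}-y_t^{M',x}\|\le C\Delta\log^{S-1}(t+2).$$

Use this bound up to time $H+C\log(1/\Delta)$. After that time, both laws are within $C\Delta$ of their limits by (3). This proves (a).

*Proof of (b).* Suppose a convergent path violates the cost and reserve constraints by at most $\epsilon$. Mixing in the passive path with weight $\epsilon/(\alpha+\epsilon)$ makes it admissible and lowers its limiting reward by at most $\epsilon/\alpha$.

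Run the plan of Lemma 2 for $(M,x)$ from $x'$. Its laws change by at most $\|x-x'\|$. Letting $H\to\infty$ gives $V_M(x')\ge V_M(x)-C\|x-x'\|$.

Next run it in $M'$, with $H=\lceil1/\Delta\rceil$. The two models have the same reserves, so (a) gives $V_{M'}(x)\ge V_M(x)-C\omega(\Delta)$. Both arguments are symmetric. ∎

### A.4 Proof of Lemma 4

We first show that

$$\max_{z\in Y(x)}V_{M'}(x+wF_{P'}(z))\ge V_{M'}(x)-Cw^2.\tag{4}$$

Take an admissible path for $M'$ that is within $w^2$ of optimal, and let $\bar y$ be its average over $[0,w]$. Its continuation from time $w$ is admissible, so $V_{M'}(x+wF_{P'}(\bar y))\ge V_{M'}(x)-w^2$. Also $\|[\bar y]-x\|\le2w$.

In states where $[\bar y]$ exceeds $x$, scale $\bar y$ down. In the other states, add the missing mass to the passive action. This gives $z\in Y(x)$ with $\|z-\bar y\|\le2w$. Lemma 3(b) now yields (4).

Since $\|F_P(y)-F_{P'}(y)\|\le S\Delta$, inequality (4) and Lemma 3(b) give

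$$V_M(x+wF_P(y))\ge V_M(x)-C\big(w^2+\omega(\Delta)\big).$$

The point $x+tF_P(y)$ is a convex combination of $x$ and $x+wF_P(y)$, with weight $t/w$ on the latter. Concavity finishes the proof. ∎

## B Proof of Theorem 1

### B.1 Feasibility

Steps 1–4 respect the budget by construction. In step 5, we claim that the total reserve of the kept arms is at most $B-A$ at the start of each period.

During parking, holding arms do not increase their reserves, and each steered arm ends at its least possible reserve. One arm is steered at a time, so the total cost is at most $B$.

During work, the cost is at most $B-2A$ before an alarm. Only one arm ticks at a time, so the total reserve is at most $B-A$ when an alarm occurs. Holding is then feasible and preserves this bound.

This proves the claim and feasibility. If $\hat P$ has the correct support, no kept arm leaves its maximal end component during step 5.

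### B.2 The Initial Stage

We may assume that $\delta<1$ and that $N$ exceeds a constant, since otherwise the bound is trivial. We have $\delta^2N\ge\log^6N$. By Hoeffding's inequality, a sum of at most $N$ independent variables in $[0,A]$ exceeds its mean by $\alpha\delta N/8$ with probability at most $N^{-10}$.

Let $y_t$ be the law of the chosen plan in the true model. Lemmas 2 and 3 and inequality (3) give, with $\epsilon=C\delta/\log N$,

$$\max\Big\{\sup_{t\le\infty}a(y_t),\ \beta(y_{2N}),\ \beta(y_\infty)\Big\}\le\alpha+\epsilon,\qquad r(y_\infty)\ge V_M(x)-\epsilon .$$

For large $N$, we have $(1-\delta)N(\alpha+\epsilon)\le B-\alpha\delta N/2$.

To implement randomized actions, give each arm a uniform random variable that is redrawn after each of its ticks. Consider the system in which the override in step 3 is never applied. Its arms are independent, so at each fixed time the requested cost exceeds $B$ with probability at most $N^{-10}$. The expected number of ticks during such violations is at most $2N^{-8}$. Except with this probability, the real system has the same states throughout step 3.

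In the system without overrides, let $z_n$ be the limiting state-action law of $\sigma_n$ from $s_n(2N)$ in the true model. Put $z_n=0$ for dropped arms. The $z_n$ are independent, and $\sum_n\mathbb Ez_n=(1-\delta)Ny_\infty$. By (3) and Hoeffding's inequality, the following event has probability at least $1-CN^{-8}$: the two systems agree, step 4 succeeds, and

$$\sum_na(z_n)\le B-\alpha\delta N/4,\qquad\sum_n\beta(z_n)\le B-\alpha\delta N/4.\tag{5}$$

Put $R=\sum_nr(z_n)$. Then $\mathbb ER\ge N(V_M(x)-C\delta)$.

### B.3 The Repeated Periods

Condition on the event above and on the past at the start of a work period. Consider that period with alarms disabled, so that the arms are independent.

Before its release, arm $n$ has reserve $b_n$ and cost at most $b_n\le\beta(z_n)$. After its release, it follows a deterministic stationary policy with limit $z_n$. Put $\phi=\min\{t/N,1\}$. Averaging (3) over the release time gives

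$$\mathbb Ea_n(t)\le(1-\phi)\beta(z_n)+\phi\,a(z_n)+C/N,\qquad\mathbb E\beta(s_n(t))\le\beta(z_n)+C/N .$$

By (5), both totals have mean at most $B-\alpha\delta N/4+C$ at every time.

There is no alarm at the start. A later alarm requires a tick or release of some arm at a moment when one of the two totals over the other arms exceeds $B-3A$. The other arms are independent of that arm's ticks and release. Hence an alarm has probability at most $2N(N^3+1)N^{-10}$.

By (3), the conditional expected reward of the real work period is therefore at least

$$(N^3-N)R-CN-N^4\,\mathbb P(\text{alarm})\ge N^3(R-1).$$

Steering one arm takes a time with an exponential tail, by the argument for (3). So a parking period has conditional mean length at most $CN$ and a bounded conditional second moment. The strong law for martingale differences gives, almost surely,

$$N\Gamma\ge\frac{N^3(R-1)}{N^3+CN}\ge R-2 .$$

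Rewards are nonnegative outside our event. Taking expectations proves the theorem. ∎

## C Proof of Theorem 2

Discard the unreachable states, and write $V=V_M$. We may assume that $N$ exceeds a constant. Let $K$ be the index at which the algorithm commits. Phase $k$ is executed exactly when $K>k$, and then $\ell_k<w_k\le1$. Put

$$u_k=(N\ell_k^d)^{4/5}.$$

### C.1 Growth of the Sample Counts

Generate the outcomes of each pair from its own i.i.d. sequence. Let $Z\ge J_0$ be the least integer such that, for all $j\ge Z$ and all pairs, the empirical transition probabilities and mean reward from the first $j$ outcomes are within $\Delta_j$ of the truth. Hoeffding's inequality and a union bound give

$$\mathbb P(Z>u)\le Cu^{-4}\qquad(u>0).\tag{6}$$

Let $m_k$ be the least sample count over all of $\mathcal S\times\mathcal A$ at the start of phase $k$. It is nondecreasing in $k$, and $J_k\ge\min\{m_k,N\}$.

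If $J_k\ge Z$, then every possible successor of a visited state has been seen, because $\Delta_{J_k}<p$. Hence $\mathcal D_k=\mathcal S$, and

$$J_k\ge Z\quad\Longrightarrow\quad J_k\le m_k\ \text{ and }\ \hat M_k\text{ is }\Delta_{J_k}\text{-close to }M.\tag{7}$$

**Lemma 6.** *There is a constant $c_0\in(0,1)$ such that the event $G_k=\{J_k\ge\max(Z,c_0u_k)\}$ satisfies $\mathbb P(K\ge k,\ G_k^c)\le Cu_k^{-4}$ for every $k$.*

*Proof.* We first show that, for some constant $c_1\in(0,1]$,

$$\mathbb P(K>k,\ m_{k+1}<c_1u_k)\le Cu_k^{-4}.\tag{8}$$

We may assume $\ell_k<1$ and $u_k\ge1$, so that $u_k\le N$. If $m_k\ge u_k$, the event in (8) cannot occur. If $m_k<u_k$ and $Z\le u_k$, then (7) implies $J_k\le u_k$.

Phase $k$ starts before time one. Counting the arms that do not tick in $[0,1]$ shows that $X_k(s)\ge p/4$ on the support of $x^0$, except with probability $Ce^{-cN}$.

Condition on a history at the start of phase $k$ in which this bound holds and $J_k\le u_k$. Each initial state then contains at least $cu_k^{-1/4}N$ explorers. Fix a pair $(s,a)$. An explorer in a suitable initial state follows a shortest route to $s$ and then samples $a$ during the phase with probability at least

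$$(p/A)^de^{-1}\ell_k^d/d!.$$

The number of new samples of the pair thus dominates a binomial variable with mean at least $cu_k^{-1/4}N\ell_k^d=cu_k$. Chernoff's bound and (6) give (8).

Take $c_0=2^{-d}c_1$. For $k\ge1$, apply (8) to phase $k-1$ and apply (6) at $c_0u_k$. For $k=0$ the lemma is trivial, since $u_0\le1$. ∎

### C.2 The Loss in One Phase

**Lemma 7.** *With $\psi(u)=(1+u)^{-1/4}\log^{S+1}(e+u)$,*

$$\mathbb E\big[(V(X_k)-V(X_{k+1}))\mathbb 1(K>k)\big]\le C\Big(\ell_k\psi(u_k)+\sqrt{\ell_k/N}\Big).$$

*Proof.* Given the history $\mathcal F_k$ at the start of the phase, the arms evolve independently. Consider the indicator vector $\mathbf e_s$ of an arm's state. If the arm starts in $s$ and keeps action $a$, this vector has mean displacement $\ell_k(P(\cdot|s,a)-\mathbf e_s)+\mathcal O(\ell_k^2)$. Every arm moves with probability at most $\ell_k$.

The assignment differs from $Ny_k$ on at most $w_kN+SA$ arms. Since $1/N\le\ell_k<w_k$, bounding the mean and the variance gives

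$$\mathbb E\big[\|X_{k+1}-X_k-\ell_kF_P(y_k)\|\ \big|\ \mathcal F_k\big]\le C\Big(\ell_kw_k+\sqrt{\ell_k/N}\Big).$$

As $V$ is Lipschitz, it remains to bound the expectation, on $\{K>k\}$, of

$$V(X_k)-V(X_k+\ell_kF_P(y_k))+C\ell_kw_k .$$

This quantity is always at most $C\ell_k$. On $G_k$, implication (7) and Lemma 4 bound it by

$$C\ell_kJ_k^{-1/4}\log^{S+1}J_k\le C\ell_k\psi(u_k).$$

By Lemma 6, the remaining event has probability at most $\min\{1,Cu_k^{-4}\}\le C\psi(u_k)$. ∎

### C.3 The Loss at Commitment

Put $\ell_*=N^{-1/(d+5)}$. Let $k_*$ be the least $k$ with $c_0u_k\ell_k^4\ge1$. Since $u_k\ell_k^4=(\ell_k/\ell_*)^{4(d+5)/5}$, we have $\ell_*\le\ell_{k_*}\le C\ell_*$.

If $K\ge k_*$ and $G_{k_*}$ holds, then $w_{k_*}\le\ell_{k_*}$, so the algorithm commits. Lemma 6 therefore gives $\mathbb P(K>k_*)\le C\ell_*^2$.

If $K\le k_*$, the stopping rule gives $J_K\ge\ell_{k_*}^{-4}$. By (6), $Z$ exceeds $\ell_{k_*}^{-4}$ with probability at most $C\ell_*^2$. So by (7), except with probability $C\ell_*^2$, we have $K\le k_*$ and the hypotheses of Theorem 1 hold with $J_K^{-1/2}\le C\ell_*^2$. These conditions are determined by the history at commitment. Applying the theorem conditionally gives

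$$\mathbb E\Gamma\ge\mathbb EV(X_{K\wedge k_*})-C\ell_*^2\log^{S+2}N .$$

### C.4 Total Gap

Sum Lemma 7 over $k<k_*$ and use Lemma 1. This yields

$$\mathrm{Gap}\le C\sum_{k<k_*}\ell_k\psi(u_k)+CN^{-1/2}+C\ell_*^2\log^{S+2}N.\tag{9}$$

Put $\ell_\circ=N^{-1/d}$, so that $u_k=(\ell_k/\ell_\circ)^{4d/5}$. The terms with $\ell_k\le\ell_\circ$ sum to at most $C\ell_\circ$. Each other term is at most

$$\ell_\circ\,(\ell_k/\ell_\circ)^{1-d/5}\log^{S+1}(e+u_k).$$

If $d\ge6$, these terms sum to at most $C\ell_\circ$, because $\ell_k$ doubles. The last two terms of (9) are also at most $C\ell_\circ$, since $2/(d+5)>1/d$.

If $d\le5$, there are $\mathcal O(\log N)$ such terms. Each is at most $C\ell_*^2\log^{S+1}N$, because $\ell_\circ(\ell_*/\ell_\circ)^{1-d/5}=\ell_*^2$. Also $\ell_\circ\le\ell_*^2$ and $N^{-1/2}\le\ell_*^2$. This proves both cases. ∎

## D Proofs in Section 5

In all instances, every action $a\ge2$ behaves like action $1$, and unused states are unreachable. The states *gold*, *silver* and *dead* are absorbing. An active arm has mean reward $1$ in gold and $1/2$ in silver. All other rewards are zero.

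### D.1 Proof of Theorem 3(a) and Proposition 1

Initially, a fraction $1/5$ of the arms is in a state $s_0$, a fraction $1/20$ is in gold, and the rest are dead. At $s_0$, the passive and active actions lead into two different chains of $d-1$ states. An arm advances along its chain at every tick. In one model the first chain ends in gold and the second in dead. In the other model the endings are exchanged. In both, $\mu^{opt}=1/4$.

Run the algorithm in the two models with the same clocks and internal randomness. The runs agree until some arm from $s_0$ has its $d$th tick. Every arm that leaves $s_0$ before then ends dead in one of the two runs.

Put $t=N^{-1/d}/2$. A given arm ticks exactly once in $[0,t]$ with probability $te^{-t}$. Independently, the probability that some other arm ticks at least $d$ times is at most $Nt^d/d!\le1/8$. The average reward is at most the expected final fraction in gold. So the two gaps sum to at least

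$$\tfrac15\cdot\tfrac78\,te^{-t}\ge N^{-1/d}/20 .$$

This proves Theorem 3(a).

For Proposition 1(a), take chains of length zero. All arms leave $s_0$ at time one, before anything has been observed. The two gaps sum to at least $1/5$.

For Proposition 1(b), take chains of length one, and let an arm leave its chain with probability $\epsilon$ at each tick. As $\epsilon\to0$, all arms leave $s_0$ before the first such exit with probability tending to one. The sum of the gaps therefore has lower limit at least $1/5$. ∎

### D.2 Proof of Theorem 3(b)

The construction contains a decision that must be made within time $\mathcal O(\eta)$ and is worth order $\eta^2$. The right choice depends on a difference of $\eta^2$ in a distant transition probability. Measuring that probability early uses scarce budget.

**The two instances.** Put $\eta=N^{-1/(d+5)}/50$ and

$$\Lambda(t)=(\tfrac12+\tfrac t{20})e^{-t}.$$

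This function is decreasing, with $\Lambda'\le-1/7$ on $[0,1]$. Let $t_*\in(1/2,1)$ solve $\Lambda(t_*)=1/4$. Define

$$b=\tfrac18-\tfrac1{16}e^{-t_*}+\tfrac\eta2\in(\tfrac1{16},\tfrac18),\qquad q_+=\tfrac{15}{32}-\tfrac b2,\qquad q_-=q_+-\eta^2 .$$

The initial fractions in gold, silver and dead are $1/20$, $1/20$ and $1/5$. The other initial states are below. Unlisted probability goes to dead.

| State | Initial fraction | Passive | Active |
|---|---|---|---|
| $\mathsf H$ | $2/5$ | silver w.p. $1/8$ | gold w.p. $1/8$ |
| $\mathsf D$ | $1/10$ | silver w.p. $1/16+b+\eta$ | $\mathsf H$ w.p. $1/2$, gold w.p. $b$ |
| $\mathsf E_1$ | $1/5$ | stay | advance |

Arms in $\mathsf E_2,\dots,\mathsf E_d$ advance under either action. Advancing from $\mathsf E_j$ leads to $\mathsf E_{j+1}$ if $j<d$. In model $M_\pm$, advancing from $\mathsf E_d$ leads to silver with probability $q_\pm$ and otherwise to dead. Both instances lie in $\mathcal C(d,1/20)$.

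**A bound for every policy.** Along the path of a policy, let $u(t)$ be the passive mass in $\mathsf D$. Let $v(t)$ and $f(t)$ be the active masses in $\mathsf H$ and $\mathsf E_1$. Put $U=\int_0^\infty u$. The mass in $\mathsf D$ is $e^{-t}/10$, and the mass in $\mathsf H$ is

$$x_{\mathsf H}(t)=\Lambda(t)-\tfrac1{10}e^{-t}-\tfrac12\int_0^te^{-(t-\theta)}u(\theta)\,d\theta .$$

Let $g$ be the limiting mass in gold, and let $m$ be the limiting mass in gold and silver together. Counting flows gives

$$g=\tfrac1{20}+\tfrac18\int_0^\infty v+b(\tfrac1{10}-U),\qquad m=\tfrac14-\tfrac{q_+}5+\eta U+q_\pm\int_0^\infty f ,$$

where $\int_0^\infty f\le1/5$. At most a quarter of the arms are active, so

$$2\mu(\pi)\le g+\min\{m,\tfrac14\}.\tag{10}$$

Before $t_*$, use the budget inequality $v\le\frac14-\frac1{10}e^{-t}+u-f$. After $t_*$, use $v\le x_{\mathsf H}$. This gives

$$g\le g_0+\int_0^\infty\varphi u-\tfrac18\int_0^{t_*}f,\tag{11}$$

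where $g_0$ does not depend on the policy or on the sign, and

$$\varphi(t)=\tfrac18\mathbb 1(t<t_*)-b-\tfrac1{16}\min\{1,e^{t-t_*}\}.$$

For $t<t_*$, we have $\varphi(t)=-\frac\eta2-\frac1{16}e^{-t_*}(e^t-1)\le-\frac\eta2-\frac t{48}$. For $t\ge t_*$, we have $\varphi(t)\le-1/8$. Thus $\varphi\le-\eta/2$ everywhere, and $\varphi+\eta\le0$ after the time $t_1=24\eta<t_*$.

Let $U_\pm=\int_0^{t_1}u$ and $E_\pm=\int_0^{t_1}f$ for the given algorithm in $M_\pm$, and let $\mu_\pm$ be its average reward. Bound the minimum in (10) by $1/4$ in $M_+$ and by $m$ in $M_-$. Then

$$2\mu_+\le g_0+\tfrac14-\tfrac\eta2U_+-\tfrac18E_+,\qquad 2\mu_-\le g_0+\tfrac14-\tfrac{\eta^2}5+\tfrac\eta2U_- .\tag{12}$$

**Good paths.** For $t_0\in\{0,\eta\}$, consider the following path. Keep $\mathsf D$ passive until $t_0$ and active afterwards. Give $\mathsf H$ as much of the remaining budget as it can use. From time $3$, when $\Lambda<1/20$, also activate all of $\mathsf E_1$. Give any leftover budget first to gold and then to silver. This path is admissible, has $\int_0^\infty f=1/5$ and $g<1/4$, and has limiting reward $(g+\min\{m,1/4\})/2$.

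The slack in (11) is

$$\tfrac18\int_0^{t_*}\big(\tfrac14-\tfrac1{10}e^{-t}+u-x_{\mathsf H}\big)_+\,dt .$$

The integrand vanishes for $t\le t_0$. Afterwards it is at most $(U/2-(t_*-t)/7)_+$. So the slack is at most $U^2/8$.

Write $V_\pm=V_{M_\pm}(x^0)$. In $M_+$, take $t_0=0$. Then $U=0$ and $m=1/4$, so

$$2V_+\ge g_0+\tfrac14.\tag{13}$$

In $M_-$, take $t_0=\eta$. Then $0.099\,\eta\le U\le\eta/10$, so $m=\frac14-\frac{\eta^2}5+\eta U\le\frac14$. Also $\varphi\ge-\frac\eta2-\frac\eta{16}$ on $[0,\eta]$. Hence

$$2V_-\ge g_0+\tfrac14-\tfrac{\eta^2}5+\eta U\big(\tfrac12-\tfrac1{16}-\tfrac1{80}\big)\ge g_0+\tfrac14-\tfrac{\eta^2}5+\tfrac{\eta^2}{25}.\tag{14}$$

**Indistinguishability.** Suppose that $V_\pm-\mu_\pm\le\eta^2/200$ for both signs. Then (12)–(14) imply

$$U_+\le\eta/50,\qquad U_-\ge3\eta/50,\qquad E_+\le\eta^2/12 .$$

The numbers $U_\pm$ are the means of one statistic of the history up to $t_1$, and this statistic takes values in $[0,t_1/10]$. The two laws of the history therefore have total variation distance at least $1/60$.

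The models differ only when an arm advances from $\mathsf E_d$. Such an event requires an active tick in $\mathsf E_1$ followed by $d-1$ further ticks of the same arm. In $M_+$, the expected number of these events by time $t_1$ is at most $NE_+t_1^{d-1}$. Each contributes at most $5\eta^4$ to the Kullback–Leibler divergence, since $q_\pm\in(0.4,0.44)$. The chain rule, as in [12, Chapter 15], gives

$$\mathrm{KL}\le N\cdot\frac{\eta^2}{12}\cdot(24\eta)^{d-1}\cdot5\eta^4\le24^{d-1}N\eta^{d+5}\le50^{-6}.$$

By Pinsker's inequality, the total variation distance is at most $50^{-3}$. This is a contradiction.

Thus $V_\pm-\mu_\pm>\eta^2/200$ for one of the signs. By (1), $V_\pm$ exceeds the corresponding optimum by at most $CN^{-1/2}\log^{S+2}N=o(\eta^2)$. For large $N$, the gap is therefore at least $\eta^2/400=10^{-6}N^{-2/(d+5)}$. ∎
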